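\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{An Exactly Unbiased Estimator for the Cardinality of Set Intersection, and the Threshold for Attaining the Cram\'er--Rao Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of elements common to two data streams is often estimated from sketches that keep $m$ maximal hash values per stream. Cohen, Katzir and Yehezkel computed the Cram\'er--Rao bound for this problem and showed that Maximum Likelihood attains it for a fixed pair of sets as $m\to\infty$. We give a closed-form, nonnegative estimator that is exactly unbiased for every $m\ge5$. On every pair of sets, its variance is within a factor $1+O(1/(1+\mu))$ of that of any nonnegative unbiased estimator, where $\mu=m\min(|A|,|B|)/|A\cup B|$. We also show that the Cram\'er--Rao bound is not always attainable. If the union may be $r$ times as large as the smaller set, the best factor that an unbiased estimator can guarantee over this bound is $(1+o(1))(1+m/(e^{m/r}-1))$, uniformly in $r$. Thus there is a sharp threshold at $r=m/\ln m$. Finally, for every expression over any fixed number of sets, we give an exactly unbiased estimator that attains the Cram\'er--Rao bound up to a uniform second-order term.
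\end{abstract}

\section{Introduction}\label{sec:intro}

A data stream is usually too long to store, so queries about it are answered from a short sketch that is updated as the elements arrive. One such query asks how many distinct elements two streams share. The streams may be the flows seen at two points of a network, or the values in two database columns. In the second example one often asks whether a small column is contained in a much larger one. An estimator should therefore be reliable also when the two sets differ greatly in size.

Let $A$ and $B$ be the sets of elements of the two streams. Write $a=|A|$, $b=|B|$, $n=|A\cap B|$, $u=|A\cup B|$, $\alpha=a-n$ and $\beta=b-n$. The \emph{max sketch} of a set holds its largest hash value under each of $m$ independent hash functions. Cohen, Katzir and Yehezkel \cite{CKY} derived the joint likelihood of two such sketches, and from it the Cram\'er--Rao bound for $n$:
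\begin{equation}\label{eq:V}
V=\frac{nu}{m}\Big(1+\frac{n\alpha}{b^2+\alpha\beta}+\frac{n\beta}{a^2+\alpha\beta}\Big)^{-1}.
\end{equation}
Their main result is that the Maximum Likelihood (ML) estimator attains $V$ asymptotically.

That guarantee is a limit in which the sets are fixed and $m\to\infty$. It does not bound the error for a given $m$. Unbiasedness also holds only in the limit: for $A=B$, the ML estimator has mean $mn/(m-1)$. In applications, however, $m$ is chosen before the sets are known. We determine what can be guaranteed for a given $m$ on all pairs of sets at once. The answer is governed by
\[
\mu=m\min(a,b)/u ,
\]
the expected number of hash functions whose overall maximum lies in the smaller set. Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound $V^*\ge V$ on the variance of every nonnegative unbiased estimator, at every pair of sets (Theorem~\ref{thm:lower}). The ratio $V^*/V$ is unbounded.
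\item We give a closed-form estimator that is nonnegative and exactly unbiased. For every $m\ge5$ and every pair of sets, its variance is at most $(1+C/(1+\mu))V^*$, and also at most $V+Cu^2/m^2$. Here $C$ is an absolute constant (Theorem~\ref{thm:upper}).
\item We find the best factor over $V$ that an unbiased estimator can guarantee on all pairs with $u\le r\min(a,b)$ (Theorem~\ref{thm:minimax}). It tends to $1$ if and only if $m/r-\ln m\to\infty$, and the new estimator attains $V$ in this whole range. Beyond the threshold no estimator does, ML included.
\item We extend exact unbiasedness and the bound $V+O(u^2/m^2)$ to every set expression over any fixed number of sets (Theorem~\ref{thm:many}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier schemes. Section~\ref{sec:scheme} presents the new scheme and states its optimality, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:many} treats more than two sets, and Section~\ref{sec:conclusion} concludes. Four technical lemmas are proved in the Appendix.

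\section{Related Work and Previous Schemes}\label{sec:related}

The fraction of equal entries in two max sketches estimates the Jaccard similarity $n/u$ \cite{Broder}. Three schemes for $n$ are compared with ML in \cite{CKY}. Scheme-1 uses inclusion--exclusion. Scheme-2 multiplies estimates of the similarity and of $u$ \cite{Beyer}. Scheme-3 combines the similarity with estimates of $a$ and $b$ \cite{Dasu}.

Scheme-2 is exactly unbiased when $u$ is estimated without bias. Lemiesz \cite{Lem21,Lem23} develops this approach for general set expressions. It uses only the overall extreme value of each hash function, and for two sets its variance is at least $nu/m$. When $B\subseteq A$, this is $a/b$ times $V$.

Ertl applies joint ML to HyperLogLog sketches \cite{Ertl17}, and gives improved joint estimators for SetSketch and MinHash \cite{Ertl21}. These are supported by asymptotic arguments and experiments. Kang et al.\ \cite{Kang} use ML and control variates to reduce the variance of hashing estimators. For bottom-$m$ and related sketches, see Cohen and Kaplan \cite{CK}, Dasgupta et al.\ \cite{Theta} and Ting \cite{Ting}. Those sketches store different information, and our lower bounds do not apply to them.

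After a logarithmic change of scale, a max sketch is a sample from the Marshall--Olkin distribution \cite{MO}. The unbiased version of Scheme-2 is then Arnold's estimator \cite{Arnold}. Likelihood methods for this distribution were studied in \cite{BBH,BJ,PS}. For a single set, Chassaing and Gerin \cite{CG} give the minimum variance unbiased estimator in the exponential model. We know of no earlier finite-sample efficiency guarantee for intersections from max sketches, and of no earlier threshold for attaining (\ref{eq:V}).

Several of our tools are standard. Combining unbiased estimators with estimated weights goes back to Graybill and Deal \cite{GD}, and we use leave-one-out weights to avoid bias. Our lower bounds compare different parameter values, in the spirit of Chapman and Robbins \cite{CR}. Lemma~\ref{lem:stein} uses a solution of the Stein--Chen equation \cite{Chen}. Section~\ref{sec:many} uses one-step estimation with sample splitting \cite{Schick} and a known bound on weighted least squares solutions \cite{BT}.

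\section{A New Unbiased Scheme with Optimal Variance}\label{sec:scheme}

As in \cite{CKY}, all hash values are independent and uniform on $(0,1)$. All sets are finite and nonempty, and $m\ge5$. An estimator is \emph{unbiased} if its mean is $n$ for every pair of sets. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Table~\ref{tab} lists further notation.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|}\hline
notation & value\\\hline
$(\lambda_0,\lambda_1,\lambda_2)$ & $(n,\alpha,\beta)$\\\hline
$p_j$ & $\lambda_j/u$\\\hline
$(b_1,b_2)$ & $(b,a)$\\\hline
$s_j$ \ $(j=1,2)$ & $b_j/u=1-p_j$\\\hline
$t_j$ \ $(j=1,2)$ & $n/b_j$\\\hline
$y_j$ \ $(j=1,2)$ & $t_jp_j$\\\hline
$q$ & $(1-\mu/m)^m$\\\hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

\subsection{The Likelihood Function and the Cram\'er--Rao Bound}\label{sub:lik}

Let $x_A^i$ and $x_B^i$ be the maximal values of the $i$th hash function on $A$ and $B$. Its \emph{label} $J_i$ is $0$ if $x_A^i=x_B^i$, is $1$ if $x_A^i>x_B^i$, and is $2$ otherwise. Put
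\[
\xi_i=-\ln\max(x_A^i,x_B^i),\qquad \zeta_i=|\ln x_A^i-\ln x_B^i| .
\]
Minus the logarithm of a hash value is exponential with rate $1$. By memorylessness, the density of $(J,\xi,\zeta)$ for one hash function is
\begin{equation}\label{eq:density}
n\,e^{-u\xi}\ \ (J=0),\qquad \alpha b\,e^{-u\xi-b\zeta}\ \ (J=1),\qquad \beta a\,e^{-u\xi-a\zeta}\ \ (J=2).
\end{equation}
This is the likelihood of \cite{CKY} on a logarithmic scale. Let $K=(K_0,K_1,K_2)$ count the labels, let $G=\sum_i\xi_i$, and let $H_j=\sum_{i:J_i=j}\zeta_i$. The labels are independent with probabilities $p_j$. Given the label vector $\mathbf J$, the variables $uG$, $b_1H_1$ and $b_2H_2$ are independent standard Gamma variables with shapes $m$, $K_1$ and $K_2$.

For $y$ in the triangle $\{y_1,y_2\ge0,\ y_1+y_2\le1\}$ define
\[
\psi_j(y)=\frac{1-y_{3-j}}{1-y_1y_2}\in[0,1],\qquad j=1,2.
\]
These functions are Lipschitz, since $y_1y_2\le1/4$. Set
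\[
v_j=t_j\psi_j(y),\qquad w_j=p_jv_j\le y_j,\qquad w_0=1-w_1-w_2=\frac{(1-y_1)(1-y_2)}{1-y_1y_2}.
\]
Then $1/w_0=1+\sum_jy_j/(1-y_j)$, which is the bracket in (\ref{eq:V}). Since $w_0\ge p_0$,
\begin{equation}\label{eq:Vrange}
V=nuw_0/m,\qquad n^2/m\le V\le nu/m .
\end{equation}

For one hash function let $M_j=\ind{J=j}-\lambda_j\xi$ for $j=0,1,2$, and $M_j'=\ind{J=j}(1-b_j\zeta)$ for $j=1,2$. These five variables are centered and uncorrelated, and $\Var M_j=\Var M_j'=p_j$. Define
\[
\phi=u(w_0M_0-w_2M_1-w_1M_2)+bv_1M_1'+av_2M_2',\qquad n^\circ=n+\frac1m\sum_{i=1}^m\phi_i .
\]
The variable $n^\circ$ depends on the unknown sizes and is used only in the analysis. The next lemma makes the Cram\'er--Rao bound an identity. It allows empty parts, and it needs unbiasedness only at integer sizes.

\begin{lemma}\label{lem:pyth}
If $T$ is unbiased and has finite variance at a pair of sets, then at this pair
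\[
\Var T=V+\E(T-n^\circ)^2 .
\]
\end{lemma}
\begin{proof}
By (\ref{eq:density}), the scores of one hash function for $n$, $\alpha$ and $\beta$ are
\[
\sigma_0=\frac{M_0}{n}+\frac{M_1'}{b}+\frac{M_2'}{a},\qquad
\sigma_1=\frac{M_1}{\alpha}+\frac{M_2'}{a},\qquad
\sigma_2=\frac{M_2}{\beta}+\frac{M_1'}{b}.
\]
We use $\sigma_j$ only when $\lambda_j>0$. The definitions give
\begin{equation}\label{eq:ident}
nw_0-\beta w_1=b^2v_1/u,\qquad nw_0-\alpha w_2=a^2v_2/u .
\end{equation}
Hence $\phi=u(nw_0\sigma_0-\alpha w_2\sigma_1-\beta w_1\sigma_2)$, where the terms of empty parts are omitted. Also $\E\phi\sigma_j=\ind{j=0}$, so $\Var n^\circ=nuw_0/m=V$. It remains to show that $\E[T\sum_i\sigma_{j,i}]=\ind{j=0}$ whenever $\lambda_j>0$. Then $T-n^\circ$ is orthogonal to $n^\circ-n$, and the identity follows.

Adding $z$ elements to part $j$ multiplies the density of the sketches by $P(z)e^{-zY}$. Here $Y\ge0$ is square integrable, and $P$ is a product of at most $2m$ factors $1+z/x$ with $x\ge1$. The function
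\[
f(z)=\E[TP(z)e^{-zY}]-n-z\ind{j=0}
\]
is analytic for $\operatorname{Re}z>0$, and $f(z)/(1+z)^{2m}$ is bounded there. By unbiasedness, $f$ vanishes at every positive integer. A bounded analytic function on this half-plane with these zeros is identically zero, because the zeros violate the Blaschke condition. The right derivative of $f$ at $0$, taken by dominated convergence, gives the required equality.
\end{proof}

We will use two formulas that follow from the definition of $\phi$. With $W_0^\circ=p_0-\sum_js_jw_j\in[0,p_0]$,
\begin{align}
\E[n^\circ\mid\mathbf J]&=\frac um\sum_i\Big(\ind{J_i=0}+\sum_{j=1}^2w_j(\ind{J_i=j}-p_j)\Big),\label{eq:condo}\\
n^\circ-\E[n^\circ\mid\mathbf J]&=\frac{uW_0^\circ}{m}(m-uG)+\sum_{j=1}^2\frac{b_jv_j}{m}(K_j-b_jH_j).\label{eq:resto}
\end{align}

\subsection{The New Scheme}

Scheme-2 ignores $H_1$ and $H_2$, which give additional estimates of $b$ and $a$. The new scheme corrects Scheme-2 by the differences between these estimates and the ones obtained from $G$. The weights of the correction for hash function $i$ are computed from the labels of the other hash functions.

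For a count vector $k=(k_0,k_1,k_2)$ with sum $m-1$, and for $j=1,2$, define
\begin{gather*}
\hat t_j(k)=\frac{k_0}{k_0+k_{3-j}},\qquad \hat p_j(k)=\frac{k_j\ind{k_j\ge3}}{m-1},\qquad \hat y_j=\hat t_j\hat p_j,\\
\hat v_j=\hat t_j\psi_j(\hat y),\qquad \hat w_j=\hat p_j\hat v_j,
\end{gather*}
with $0/0=0$. Let $K^{-i}$ be the count vector of all labels except $J_i$.

\begin{algorithm}[An unbiased scheme for set intersection]\label{alg:two}\
\begin{enumerate}
\item Compute $K$, $G$, $H_1$ and $H_2$ from the two sketches.
\item Let $\hat u=(m-1)/G$. Let $\hat b_j=(K_j-1)/H_j$ if $K_j\ge3$, and $\hat b_j=0$ otherwise.
\item Return
\begin{equation}\label{eq:est}
\hat n=\hat u\,\frac{K_0}{m}+\frac1m\sum_{i=1}^m\sum_{j=1}^2\hat w_j(K^{-i})\big(\hat b_j-\hat u\,\ind{J_i\ne j}\big).
\end{equation}
\end{enumerate}
\end{algorithm}

The vector $K^{-i}$ takes at most three values, so steps 2 and 3 need a constant number of arithmetic operations. We write $\hat n=\hat uW_0+\hat b_1W_1+\hat b_2W_2$, where the coefficients depend only on $K$ and $W_j=\frac1m\sum_i\hat w_j(K^{-i})$ for $j=1,2$.

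\begin{lemma}\label{lem:unb}
The estimator $\hat n$ is unbiased and nonnegative. It remains unbiased if each $\hat w_j$ is replaced by any function of $k$ that vanishes when $k_j\le2$.
\end{lemma}
\begin{proof}
Given the labels, $\hat u$ has mean $u$, and $\hat b_j$ has mean $b_j$ whenever its coefficient is nonzero. Therefore
\begin{equation}\label{eq:cond}
\E[\hat n\mid\mathbf J]=\frac um\sum_i\Big(\ind{J_i=0}+\sum_{j=1}^2\hat w_j(K^{-i})(\ind{J_i=j}-p_j)\Big).
\end{equation}
Since $K^{-i}$ is independent of $J_i$, the mean is $up_0=n$.

Clearly $W_1,W_2\ge0$. The sum $\sum_{i:J_i\ne j}\hat t_j(K^{-i})$ equals $K_0$ if $m-K_j\ge2$, and is $0$ otherwise. As $\hat w_j\le\hat t_j\hat p_j$, we get
\[
mW_0\ge K_0-\frac{K_0(K_1+K_2)}{m-1}=\frac{K_0(K_0-1)}{m-1}\ge0 .\qedhere
\]
\end{proof}

\subsection{The Optimal Variance}

The problem and the new scheme are symmetric in $A$ and $B$, so from now on we assume $b\le a$. Write $s=s_1=\mu/m$ and $t=t_1$. The event $\cZ=\{K_1=m\}$ has probability $q$. By (\ref{eq:density}), the density of the sketches on $\cZ$ depends only on $\alpha$ and $b$. On this event, then, the sketches say nothing about how much of $B$ lies in $A$. The Cram\'er--Rao bound misses this loss. Define
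\[
\gamma=w_1b-w_2\beta,\qquad V^*=V+\frac{q}{1-q}\,\gamma^2 .
\]
Both $w_1b$ and $w_2\beta$ lie in $[0,n]$. By (\ref{eq:ident}), $\gamma=n-w_2b-b^2v_1/u$, and each subtracted term is at most $ns$. Hence
\begin{equation}\label{eq:gamma}
n(1-2s)\le\gamma,\qquad (1-4s)n^2\le\gamma^2\le n^2 .
\end{equation}

\begin{theorem}\label{thm:lower}
Every nonnegative unbiased estimator $T$ satisfies $\Var T\ge V^*$ at every pair of sets.
\end{theorem}
\begin{proof}
We may assume that $q>0$ and $\Var T<\infty$. By (\ref{eq:condo}), $\E[n^\circ;\cZ]=q\gamma$. Lemma~\ref{lem:pyth} and the Cauchy--Schwarz inequality give, for any unbiased $T$,
\begin{equation}\label{eq:cs}
\Var T-V\ge\frac{\Cov(T-n^\circ,\mathbf 1_{\cZ})^2}{\Var\mathbf 1_{\cZ}}=\frac{(\E[T;\cZ]-q\gamma)^2}{q(1-q)} .
\end{equation}
A nonnegative unbiased $T$ vanishes almost surely on disjoint sets of sizes $\alpha$ and $b$. The density on $\cZ$ is the same for that pair as for ours, so $\E[T;\cZ]=0$.
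\end{proof}

Our main theorem says that the new scheme matches this bound at every pair.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $m\ge5$ and all pairs of sets,
\[
\Var\hat n\le\Big(1+\frac{C}{1+\mu}\Big)V^*\qquad\text{and}\qquad\Var\hat n\le V+\frac{Cu^2}{m^2}.
\]
\end{theorem}

Next we drop nonnegativity and compare with $V$ itself. For an integer $r\ge2$, let $\Phi(m,r)$ be the infimum of all $\kappa$ such that some unbiased estimator has variance at most $\kappa V$ on every pair with $u\le r\min(a,b)$. The estimator may depend on $r$. Note that $u/\min(a,b)$ differs from the size ratio $\max(a,b)/\min(a,b)$ by at most $1$.

\begin{theorem}\label{thm:minimax}
Let $\Lambda=m/(e^{m/r}-1)$.
\begin{enumerate}
\item[(a)] For all $m\ge5$ and $r\ge2$, we have $\ r/m+\Lambda\lesssim\Phi(m,r)-1\lesssim r/m+\Lambda$.
\item[(b)] As $m\to\infty$, we have $\Phi(m,r)=(1+o(1))(1+\Lambda)$, uniformly in $r$.
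\item[(c)] If an estimator, biased or not, has mean squared error at most $\kappa V$ on every pair with $u\le r\min(a,b)$, then $\kappa\ge m(1-1/r)^m$.
\end{enumerate}
Algorithm~\ref{alg:two} achieves the upper bound in (a). It achieves (b) whenever $m/r\to\infty$.
\end{theorem}

\begin{corollary}
If $m\to\infty$ and $m/r-\ln m\to x\in[-\infty,\infty]$, then $\Phi(m,r)\to1+e^{-x}$. If $x=-\infty$, the worst-case ratio of mean squared error to $V$ tends to infinity for every estimator.
\end{corollary}

For example, take $m=1000$, so that $m/\ln m\approx145$. At $r=500$, inequality (\ref{eq:step1}) below shows that every unbiased estimator has variance above $150\,V$ on some pair.

\section{An Analysis of the New Scheme}\label{sec:analysis}

\subsection{Preliminaries}

Let $N=K_0+K_2$, which is binomial with parameters $m$ and $s$. Let $\omega=t(1-y_1)=t(1-t+ts)$. Since $b\le a$, we have $p_2\le\min(s,1/2)$, and hence $w_0\ge(1-y_1)/2$. Consequently
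\begin{equation}\label{eq:omega}
\max\big(t(1-t),\,p_0\big)\le\omega\le1,\qquad \frac{u^2\omega}{m^2}\le\frac{2V}{\mu}.
\end{equation}

If $Z$ is a standard Gamma variable of shape $k\ge3$, then $(k-1)/Z-1$ and $k-Z$ are centered. Their variances are $1/(k-2)$ and $k$, and their covariance is $1$. Thus, for real $x$ and $x'$,
\begin{equation}\label{eq:gam}
\E\Big[x\Big(\frac{k-1}{Z}-1\Big)-x'(k-Z)\Big]^2=\frac{(x-kx')^2}{k}+\frac{2x^2}{k(k-2)} .
\end{equation}
For $k\le2$ and $x=0$, the same formula holds if fractions with numerator $0$ are read as $0$.

To separate the effect of $\cZ$, we introduce an auxiliary variable $\bar n$. It is given by (\ref{eq:est}) with one change: $\hat t_1(0,m-1,0)$ is $t$ instead of $0$. Thus $\bar n=\hat n$ when $N\ge2$. With $t$ held fixed, $\bar n$ is an unbiased estimator by Lemma~\ref{lem:unb}. In the next two lemmas, the weights and the coefficients $W_j$ are those of $\bar n$. We write $w=(w_1,w_2)$, and $e_0,e_1,e_2$ for the unit count vectors.

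\begin{lemma}\label{lem:mom}
Let $k$ and $\ell$ be the count vectors of $m-1$ and $m-2$ independent labels, and let $J$ be a further independent label. Then:
\begin{enumerate}
\item[(a)] $\E|\hat w(k)-w|^2\lesssim\omega/\mu$;
\item[(b)] $s_j^2\,\E(\hat v_j(k)-v_j)^2\lesssim\omega/m$ and $s_j^2\,\E(\hat w_j(k)-w_j)^2\lesssim\omega/m$, for $j=1,2$;
\item[(c)] $\E|\hat w(\ell+e_J)-\hat w(\ell+e_1)|^2\lesssim\omega/(m\mu)$.
\end{enumerate}
\end{lemma}
The proof is in the Appendix.

\subsection{The Variance of the New Scheme}

\begin{lemma}\label{lem:bar}
$\Var\bar n-V\lesssim u^2\omega/m^2$.
\end{lemma}
\begin{proof}
Let
\[
\Delta_i=\sum_{j=1}^2(\hat w_j(K^{-i})-w_j)(\ind{J_i=j}-p_j),\qquad \Xi=\frac1m\sum_i\Delta_i .
\]
By (\ref{eq:condo}) and (\ref{eq:cond}), $\E[\bar n-n^\circ\mid\mathbf J]=u\Xi$. Given the labels, $G$, $H_1$ and $H_2$ are independent. So Lemma~\ref{lem:pyth}, (\ref{eq:resto}) and (\ref{eq:gam}) give
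\begin{align*}
\frac{\Var\bar n-V}{u^2}={}&\E\,\Xi^2+\sum_{j=1}^2s_j^2\,\E\Big[\frac{(W_j-v_jK_j/m)^2}{K_j}+\frac{2W_j^2}{K_j(K_j-2)}\Big]\\
&+\E\Big[\frac{(W_0-W_0^\circ)^2}{m}+\frac{2W_0^2}{m(m-2)}\Big].
\end{align*}
We bound each of the three terms by $O(\omega/m^2)$.

\emph{First term.} We have $\sum_{j=1}^2p_j(1-p_j)\le2s$. By independence and Lemma~\ref{lem:mom}(a), $\E\Delta_1^2\lesssim s\omega/\mu=\omega/m$. Let $\Delta_1'$ be $\Delta_1$ with $J_2$ set to $1$, and let $\Delta_2'$ be $\Delta_2$ with $J_1$ set to $1$. Averaging over $J_2$ or over $J_1$ shows that $\Delta_1'\Delta_2$, $\Delta_1\Delta_2'$ and $\Delta_1'\Delta_2'$ have mean $0$. By Lemma~\ref{lem:mom}(c),
\[
\E\Delta_1\Delta_2=\E(\Delta_1-\Delta_1')(\Delta_2-\Delta_2')\le\E(\Delta_1-\Delta_1')^2\lesssim\frac{s\omega}{m\mu}=\frac{\omega}{m^2}.
\]
Hence $\E\,\Xi^2\lesssim\omega/m^2$.

\emph{Second term.} For every $i$, we have $\hat p_j(K^{-i})\le K_j/(m-1)$ and $|\hat p_j(K^{-i})-K_j/m|\le3/(m-1)$. Put $\delta_j^2=\frac1m\sum_i(\hat v_j(K^{-i})-v_j)^2$. Jensen's inequality gives
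\[
(W_j-v_jK_j/m)^2\lesssim\frac{K_j^2\delta_j^2+v_j^2}{m^2},\qquad W_j^2\lesssim\frac{K_j^2(\delta_j^2+v_j^2)}{m^2}.
\]
The bracket is therefore $O(\delta_j^2/m+v_j^2/m^2)$. Now apply Lemma~\ref{lem:mom}(b) and $s_j^2v_j^2\le p_0^2\le\omega$.

\emph{Third term.} Since $\E[\bar n\mid\mathbf J]/u=W_0+\sum_js_jW_j$,
\[
W_0-W_0^\circ=\Xi+\frac{\E[n^\circ\mid\mathbf J]-n}{u}-\sum_{j=1}^2s_j(W_j-w_j).
\]
The middle summand has second moment at most $V/u^2\le p_0/m$. The other summands have second moment $O(\omega/m)$, by the bound on $\Xi$ and by Lemma~\ref{lem:mom}(b). So $\E(W_0-W_0^\circ)^2\lesssim\omega/m$. As $0\le W_0^\circ\le p_0$, also $\E W_0^2\lesssim\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\hat n=\bar n$ for $N\ge2$, and $\hat n=0$ for $N=0$. Hence
\[
\Var\hat n\le\Var\bar n+n^2q+\E[(\hat n-n)^2;N=1].
\]
Condition on $N=1$. With probability $1-t$ we have $K_0=0$ and $\hat n=0$. With probability $t$ we have $K=(1,m-1,0)$ and $\hat n=\hat u/m+(1-2/m)\hat b_1$. In the latter case $\hat n-n$ has mean $\beta+(u-2b)/m$ and variance $O(u^2/m^3+b^2/m)$. Therefore
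\begin{align*}
\E[(\hat n-n)^2\mid N=1]&\lesssim t(1-t)b^2+\frac{tu^2}{m^2}+\frac{tb^2}{m}\\
&\le\frac{u^2}{m^2}\Big((\mu^2+\mu+1)\omega+t^2(1-s)\Big),
\end{align*}
where we used (\ref{eq:omega}) and $t=\omega+t^2(1-s)$. Multiply by $\Pr(N=1)=\mu(1-s)^{m-1}\le\mu e^{-4\mu/5}$ and apply Lemma~\ref{lem:bar}:
\begin{equation}\label{eq:master}
\Var\hat n\le V+n^2q+O\Big(\frac{u^2\omega}{m^2}+\frac{n^2q}{\mu}\Big).
\end{equation}
Since $n\le u\mu/m$ and $q\le e^{-\mu}$, the second bound of the theorem follows.

For the first bound, suppose $\mu\ge1$. By (\ref{eq:gamma}) and (\ref{eq:Vrange}),
\[
n^2q\le\gamma^2q+4sn^2q\le\gamma^2q+4\mu e^{-\mu}V .
\]
Together with (\ref{eq:omega}) and (\ref{eq:master}), this gives $\Var\hat n\le(1+O(1/\mu))V^*$.

Finally, suppose $\mu<1$. Then $\gamma\ge3n/5$, $q\ge1/4$ and $1-q\le\mu$. Thus $V^*-V\gtrsim n^2/\mu=t\,nu/m$. Also $V\ge(1-t)nu/(2m)$, so $V^*\gtrsim nu/m$.

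On the other hand, $\hat n=0$ if $K_0=0$. If $K_0\ge1$, then $0\le W_0\le K_0/m$, $bW_1\le u/m$ and $W_2\le K_2/(m-1)$. Hence $\E[\hat n^2\mid\mathbf J]\lesssim u^2N^2/m^2$. Moreover,
\[
\E[N^2;K_0\ge1]\le\E[K_0N^2]=mp_0\,\E\big(1+\mathrm{Bin}(m-1,s)\big)^2\le5mp_0 .
\]
So $\E\hat n^2\lesssim nu/m\lesssim V^*$.
\end{proof}

\subsection{The Best Worst-Case Factor}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Lower bounds.} Let $T$ have mean squared error at most $\kappa V$ on the given pairs. Fix $m$ and $r$, put $\alpha=(r-1)b$, and let $b\to\infty$. Here $q=(1-1/r)^m$.

At the pair $(n,\alpha,\beta)=(1,\alpha,b-1)$ we have $V\le rb/m$, so $\E[T^2;\cZ]=O(b)$. The density on $\cZ$ is the same at the pair $(b-1,\alpha,1)$, so this estimate holds there too. At the second pair, $V/b^2\to1/m$ and $\gamma/b\to1-1/r$. Also $\E[(T-n)^2;\cZ]/b^2\to q$, which proves (c). If $T$ is unbiased, then (\ref{eq:cs}) gives
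\begin{equation}\label{eq:step1}
\Phi(m,r)-1\ge m\Big(1-\frac1r\Big)^2\frac{q}{1-q}.
\end{equation}

For $A=B$ the statistic $G$ is sufficient. It is also complete, because a Laplace transform that vanishes at all positive integers vanishes identically. So $(m-1)/G$ has minimum variance, namely $n^2/(m-2)$, as in \cite{CG}. Thus
\begin{equation}\label{eq:step2}
\Phi(m,r)-1\ge2/(m-2).
\end{equation}

If $r<m^{2/3}$, then $\Lambda\lesssim1/m$. If $r\ge m^{2/3}$, then $\ln(1/q)\le m/r+m/r^2$, which implies
\[
1/q-1\le(e^{m/r}-1)(1+2/r+2m/r^2).
\]
Hence (\ref{eq:step1}) and (\ref{eq:step2}) give $\Phi-1\gtrsim\Lambda$ and the lower bound in (b).

It remains to show that $\Phi-1\gtrsim r/m$. For bounded $r$ this follows from (\ref{eq:step2}). For bounded $m/r$ it follows from $\Phi-1\gtrsim\Lambda$. When both are large, it is Lemma~\ref{lem:twopoint} in the Appendix.

\emph{Upper bounds.} By (\ref{eq:gamma}) and (\ref{eq:Vrange}), $V^*\le V(1+m/(e^\mu-1))$. Since $\mu\ge m/r$, Theorem~\ref{thm:upper} gives
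\[
\Var\hat n\le\Big(1+\frac{C}{1+m/r}\Big)(1+\Lambda)V .
\]
This proves (a). For (b), it suffices to consider sequences along which $m/r$ has a limit in $[0,\infty]$. The last inequality covers the limit $\infty$, and Lemma~\ref{lem:stein} in the Appendix covers finite positive limits.

If $m/r\to0$, use $\hat uK_0/m$, which has variance
\begin{equation}\label{eq:arnold}
\frac{n^2+(m-1)nu}{m(m-2)}\le\frac{nu}{m-2}.
\end{equation}
Since $1/w_0=1/(1-y_1)+y_2/(1-y_2)\le r+1$, its factor over $V$ is at most $(1+o(1))r=(1+o(1))\Lambda$.
\end{proof}

\section{Expressions over More Than Two Sets}\label{sec:many}

Consider sets $A_1,\dots,A_d$ with union of size $u$. For a nonempty $R\subseteq[d]$, let $\lambda_R$ count the elements that lie in exactly the sets indexed by $R$. An expression formed by unions, intersections and differences has cardinality $n=c^\top\lambda$ for a known $0/1$ vector $c$. Let $V$ be the Cram\'er--Rao bound for $n$ when the empty parts are known to be empty. For the intersection of two sets, this is (\ref{eq:V}).

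\subsection{The Likelihood Function and the Scheme}

For one hash function, let the \emph{state} at time $z\ge0$ be $\{l:-\ln x_{A_l}>z\}$. By memorylessness, this is a Markov chain that starts at $[d]$ and ends at $\emptyset$. A \emph{transition} $e=(S,Q)$ removes a nonempty $Q\subseteq S$ from the state $S$. Its rate is $\lambda_e=(\sP\lambda)_e$, where $\sP_{e,R}=\ind{R\cap S=Q}$. The rows of $\sP$ with $S=[d]$ form an identity matrix. The total rate out of $S$ is $u_S=|\bigcup_{l\in S}A_l|\ge\lambda_e$.

Let $I_e$ indicate that $e$ occurs. Let $z_S$ be the time spent in $S$, and let $\tau_S=\E z_S$. For $e=(S,Q)$ we also write $z_e$, $\tau_e$, and so on. The likelihood is $\prod_e\lambda_e^{I_e}\exp(-\lambda_ez_e)$. The variables $M_e=I_e-\lambda_ez_e$ are centered and uncorrelated, with variances $\lambda_e\tau_e$. Within one state this is the computation of Section~\ref{sub:lik}, and across states it follows from the Markov property. The score of a nonempty part $R$ is $\sigma_R=\sum_e\sP_{e,R}M_e/\lambda_e$.

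\begin{algorithm}[An unbiased scheme for set expressions]\label{alg:many}
Split the hash functions into two halves, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For each half $H$, take three disjoint blocks of size $\ell=\lfloor m/6\rfloor$ from the other half, and do the following.
\begin{enumerate}
\item In block 1, let $\hat\tau_S$ be the average of $z_S$ if $S$ is visited at least twice, and $0$ otherwise.
\item In block 2, let $\hat p_R=(1+\sum I_{([d],R)})/\ell$. Put $\hat p_e=(\sP\hat p)_e$.
\item In block 3, let $\hat\lambda_R=\frac{\ell-1}{\ell}\sum I_{([d],R)}\big/\sum z_{[d]}$. Put $\hat\lambda_e=(\sP\hat\lambda)_e$.
\item Let $\Sigma=\operatorname{diag}(\hat\tau_e/\hat p_e)$, $\eta=(\sP^\top\Sigma\sP)^{-1}c$, $h_e=(\sP\eta)_e/\hat p_e$ and $\tilde h_e=h_e\ind{\hat\tau_e>0}$.
\item With bars denoting averages over $H$, let $T_H=c^\top\hat\lambda+\sum_e\tilde h_e(\bar I_e-\hat\lambda_e\bar z_e)$.
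\end{enumerate}
Return $T=\sum_H(|H|/m)\,T_H$.
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:many}
For every $d$ there is a constant $C_d$ with the following property. For all $m\ge24$, every set expression and all sets $A_1,\dots,A_d$, Algorithm~\ref{alg:many} is unbiased and
\[
V\le\Var T\le V+C_d\,u^2/m^2 .
\]
\end{theorem}

The constant does not depend on the sizes of the parts, which may be very small or zero. For intersections, the order $u^2/m^2$ cannot be improved: apply the argument for (\ref{eq:step2}) to $d$ equal sets.

\begin{proof}
Constants in this proof may depend on $d$. Multiplying all times by $u$ divides the rates and the estimate by $u$. So in the moment bounds we take $u=1$ and write $p_e$ for $\lambda_e$. Put $U=1/\hat\tau_{[d]}$ and $g_e=\hat\tau_eh_e$. Then $\sP^\top g=c$.

\emph{Step 1: the weights are bounded.} Let $F=\sP^\top\Sigma\sP$. Adding $c^\top$ to row $e$ of the left factor $\sP$ multiplies $\det F$ by $1+g_e$, by the matrix determinant lemma. The Cauchy--Binet formula then gives
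\[
g_e\det F=\sum_{E\ni e}\det(\sP_E^{\,e\to c})\det(\sP_E)\prod_{f\in E}\Sigma_f,\qquad
\det F=\sum_E\det(\sP_E)^2\prod_{f\in E}\Sigma_f .
\]
Here $E$ ranges over sets of $2^d-1$ rows, and $\sP_E^{\,e\to c}$ has row $e$ replaced by $c^\top$. The minors are integers. By Hadamard's inequality, their absolute values are at most $\Gamma=2^{d2^{d-1}}$. Hence $|g_e|\le\Gamma$, as in \cite{BT}. Each $h_e$ is a weighted average of the values $h_{([d],R)}=Ug_{([d],R)}$, so
\begin{equation}\label{eq:bounded}
|g_e|\le\Gamma,\qquad|h_e|\le\Gamma U,\qquad\hat\tau_eh_e^2\le\Gamma^2U .
\end{equation}
Since $\hat\lambda$ is unbiased, and $\tilde h$, $\hat\lambda$ and the data of $H$ are independent, $T_H$ is unbiased.

\emph{Step 2: the ideal weights.} Apply step 4 of the algorithm to the true $\tau_S$ and to $p_R+\epsilon$. Take a subsequential limit as $\epsilon\to0$, which exists by Step 1. We obtain $h^*$, $g^*_e=\tau_eh^*_e$ and $\eta^*_R=p_Rh^*_{([d],R)}$, satisfying
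\[
|g^*_e|\le\Gamma,\qquad\sP^\top g^*=c,\qquad p_eh_e^*=(\sP\eta^*)_e .
\]
Thus $\phi=\sum_eh_e^*M_e=\sum_R\eta_R^*\sigma_R$ is a combination of the scores of the nonempty parts, and $\E\phi\sigma_R=c_R$. It follows that $n^\circ=n+\frac1m\sum_i\phi_i$ has variance $V$. The proof of Lemma~\ref{lem:pyth} applies with $dm$ in place of $2m$, and gives $\Var T=V+\E(T-n^\circ)^2$.

From $\sP^\top g=c$ we get
\begin{equation}\label{eq:dec}
T_H-n-\sum_eh_e^*\bar M_e=\sum_e(\tilde h_e-h_e^*)\bar M_e+\sum_e(\hat\lambda_e-p_e)(\hat\tau_e-\bar z_e)\tilde h_e .
\end{equation}
It suffices to show that both sums on the right have second moment $O(1/m^2)$. Transitions with $\tau_e=0$ contribute nothing and have $g_e=g_e^*=0$, so we omit them. Define
\[
\chi_S=(\hat\tau_S-\tau_S)^2\Big(\frac1{\tau_S}+\frac{\ind{\hat\tau_S>0}}{\hat\tau_S}\Big).
\]
Lemma~\ref{lem:tau} in the Appendix shows that
\begin{equation}\label{eq:chi}
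\E[(1+U)^2\chi_S]\lesssim\frac1{mu_S},\qquad\E[U\tau_S/\hat\tau_S;\ \hat\tau_S>0]\lesssim1 .
\end{equation}

\emph{Step 3: the second sum.} We have $\Var\hat\lambda_e\lesssim p_e/m$, as in (\ref{eq:arnold}), and $\Var\bar z_e\lesssim\tau_e/(mu_S)$. By (\ref{eq:bounded}) and (\ref{eq:chi}), $\E[(\hat\tau_e-\bar z_e)^2\tilde h_e^2]\lesssim1/(mu_S)$. Block 3 is independent of everything else, and $p_e\le u_S$. So each summand has second moment $O(1/m^2)$.

\emph{Step 4: the first sum.} Its second moment is $|H|^{-1}\E\sum_ep_e\tau_e(\tilde h_e-h_e^*)^2$. Put $\delta=g-g^*$ and $\Theta=\sum_ep_e\delta_e^2/\tau_e$. Since $\tau_e(\tilde h_e-h^*_e)=\delta_e+(\tau_e-\hat\tau_e)\tilde h_e$,
\[
\sum_ep_e\tau_e(\tilde h_e-h_e^*)^2\le2\Theta+2\Gamma^2U^2\sum_ep_e\chi_e .
\]
The last term has mean $O(1/m)$ by (\ref{eq:chi}). It remains to prove $\E\Theta\lesssim1/m$.

Because $\sP^\top\delta=0$, we have $\sum_ep_eh_e^*\delta_e=\sum_e\hat p_eh_e\delta_e=0$. Hence
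\[
\Theta=\sum_e\frac{p_e}{\tau_e}(\hat\tau_e-\tau_e)h_e\delta_e+\sum_e(p_e-\hat p_e)h_e\delta_e .
\]
Use $|\delta_e|\le2\Gamma$ for the terms of the second sum with $p_e<1/m$. Use $xx'\le x^2+x'^2/4$ for all other terms. This gives
\[
\frac\Theta2\le\Gamma^2U^2\sum_ep_e\chi_e+\sum_{p_e\ge1/m}\frac{(p_e-\hat p_e)^2}{p_e}\,\tau_eh_e^2+2\Gamma^2U\sum_{p_e<1/m}|p_e-\hat p_e| .
\]
Considering the cases $\hat\tau_e\ge\tau_e/2$ and $\hat\tau_e<\tau_e/2$ shows that $\tau_eh_e^2\le2\Gamma^2U+4\Gamma^2U^2\chi_e$. This bound depends only on block 1, and by (\ref{eq:chi}) its mean is $O(1)$ when $p_e\ge1/m$. In block 2, we have $\E(p_e-\hat p_e)^2\lesssim p_e/m$ if $p_e\ge1/m$, and $\E|p_e-\hat p_e|\lesssim1/m$ otherwise. The two blocks are independent, so $\E\Theta\lesssim1/m$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave a closed-form estimator for the intersection of two max sketches that is nonnegative and exactly unbiased. On every pair of sets it is optimal among such estimators up to an absolute constant, and the constant tends to $1$ as $\mu$ grows. We also found that the Cram\'er--Rao bound of \cite{CKY} is uniformly attainable only up to a size ratio of about $m/\ln m$, and determined the asymptotically exact loss beyond it.

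We have not optimized the absolute constants. Our constant $C_d$ for $d$ sets is doubly exponential in $d$, and we do not know its true growth.

\appendix
\section*{Appendix}

We use the standard bounds, for $\nu\sim\mathrm{Bin}(M,\pi)$,
\begin{equation}\label{eq:bin}
\E\frac1{\nu+1}\le\frac1{(M+1)\pi},\qquad\E\frac1{(\nu+1)^2}\le\frac2{(M+1)^2\pi^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Note that $s_2\ge1/2$, $t_2\le t$ and $t/m\le\omega/\mu$. Given $\nu=k_0+k_{3-j}$, the count $k_0$ is $\mathrm{Bin}(\nu,t_j)$. The case $\nu=0$ causes no error for $j=1$, and it has probability at most $2^{1-m}$ for $j=2$. By (\ref{eq:bin}),
\[
\E(\hat t_1-t)^2\lesssim\frac{t(1-t)}{\mu},\qquad\E(\hat t_2-t_2)^2\lesssim\frac{t_2}{m},\qquad\E(\hat p_j-p_j)^2\lesssim\frac1m .
\]
Since $|\hat y_j-y_j|\le|\hat t_j-t_j|+t_j|\hat p_j-p_j|$, we get $\E|\hat y-y|^2\lesssim\omega/\mu$. The weights are Lipschitz functions of $y$, which proves (a).

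For (b), we have $s_j^2\E(\hat t_j-t_j)^2\lesssim p_0/m$ and $p_0^2\,\omega/\mu\le\omega/m$. The claims now follow from
\begin{align*}
s_j|\hat v_j-v_j|&\lesssim s_j|\hat t_j-t_j|+p_0|\hat y-y|,\\
s_j|\hat w_j-w_j|&\le s_j|\hat v_j-v_j|+p_0|\hat p_j-p_j| .
\end{align*}

For (c), it again suffices to treat $\hat y$. Define $\hat t_j(\ell)$ by the same ratio, with $0/0$ equal to $t$ for $j=1$ and to $0$ for $j=2$. Then
\[
|\hat y_j(\ell+e_J)-\hat y_j(\ell+e_1)|\le|\hat t_j(\ell+e_J)-\hat t_j(\ell+e_1)|+\frac{3\,\hat t_j(\ell+e_1)}{m-1}.
\]
The last term has second moment $O(t/m^2)$, and $t/m^2\le\omega/(m\mu)$. For the other term, let $\nu=\ell_0+\ell_{3-j}$. The difference vanishes when $J=1$.

If $j=1$ and $J\ne1$, the difference is $(\ind{J=0}-\hat t_1(\ell))/(\nu+1)$. Its second moment is at most $2st(1-t)\E(\nu+1)^{-2}\lesssim\omega/(m\mu)$. If $j=2$, the difference is $1/(\nu+1)$ for $J=0$, and $\hat t_2(\ell)/(\nu+1)$ for $J=2$. Its second moment is at most $(p_0+t_2)\E(\nu+1)^{-2}\lesssim t/m^2$.
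\end{proof}

\begin{lemma}\label{lem:twopoint}
If $r$ and $m/r$ exceed suitable absolute constants, then $\Phi(m,r)-1\gtrsim r/m$.
\end{lemma}
\begin{proof}
Put $s=1/r$ and $\mu=m/r$, and choose a rational $\epsilon\in[1/(2\sqrt\mu),1/\sqrt\mu]$. Consider two pairs with the same $b$, with $\alpha=(r-1)b$, and with $t=1/2$ and $t=1/2+\epsilon$ respectively. Choose $b$ so that all sizes are integers. Subscripts $0$ and $1$ on $P$, $\E$, $a$ and $n^\circ$ refer to these two pairs. The variable $X=N-\mu$ has the same law under both, with $\E X^4\lesssim\mu^2$.

For the pair with a given $t$, the definition of $\phi$ gives
\[
\E_0[n^\circ X]=b(1-s)\Psi(s,t),\qquad\Psi=\frac{w_0-w_1}{2}+w_2+\frac{av_2}{2u}\Big(1-\frac a{a_0}\Big).
\]
In this formula $a/u=1-s+st$, $y_1=t(1-s)$ and $y_2=s^2t(1-t)/(1-s+st)$. So $\Psi$ is a rational function, smooth near $(0,1/2)$, with $\Psi(0,t)=1/2-t$. For small $s$ and $\epsilon$, therefore,
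\[
|\E_0[(n_1^\circ-n_0^\circ)X]|\ge b\epsilon/4 .
\]

Let $\theta=a_0/a_1\in[1-\epsilon,1]$. By (\ref{eq:density}), the likelihood ratio $L=dP_0/dP_1$ satisfies
\begin{align*}
\E_1L^4&=\Big(1-s+\frac s{16}\Big[(\tfrac12+\epsilon)^{-3}+(\tfrac12-\epsilon)^{-3}\frac{\theta^4}{4\theta-3}\Big]\Big)^m\\
&=(1+O(s\epsilon^2))^m\lesssim1 .
\end{align*}
Let $T$ be unbiased, with finite variance at both pairs. Then
\[
\E_0[(n_1^\circ-n_0^\circ)X]=\E_0[(T-n_0^\circ)X]-\E_1[(T-n_1^\circ)XL].
\]
Both $\E_0X^2$ and $\E_1X^2L^2$ are $O(\mu)$. By the Cauchy--Schwarz inequality, one of the two pairs has $\E(T-n^\circ)^2\gtrsim b^2\epsilon^2/\mu\gtrsim b^2/\mu^2$. Both pairs have $V\le bu/m=b^2/\mu$, so Lemma~\ref{lem:pyth} completes the proof.
\end{proof}

\begin{lemma}\label{lem:stein}
If $m\to\infty$ and $m/r\to\mu_0\in(0,\infty)$, then $\Phi(m,r)\le(1+o(1))\,m/(e^{\mu_0}-1)$.
\end{lemma}
\begin{proof}
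For a bounded sequence $x=(x_\nu)_{\nu\ge0}$ and a Poisson variable $\nu$ of mean $\mu$, define
\[
D_x(\mu)=\E\Big(x_\nu-\frac\nu\mu x_{\nu-1}\Big)^2=\frac1\mu\E x_\nu^2+\E(x_\nu-x_{\nu+1})^2 .
\]
The equality follows from $\E[\nu f(\nu)]=\mu\E f(\nu+1)$. Take
\[
x_\nu=\frac{\mu_0}{e^{\mu_0}-1}\int_0^1z^\nu e^{\mu_0(1-z)}\,dz .
\]
Then $x_0=1$. Integration by parts gives $x_\nu-\nu x_{\nu-1}/\mu_0=-1/(e^{\mu_0}-1)$ for $\nu\ge1$. Hence $D_x(\mu_0)=1/(e^{\mu_0}-1)$. Both $x_\nu$ and $x_\nu-x_{\nu+1}$ decrease to $0$, so the continuous function $D_x$ is nonincreasing.

Fix $\epsilon\in(0,1)$ and put $x'_\nu=\max(x_\nu-\epsilon,0)/(1-\epsilon)$. Then $x'_0=1$ and $D_{x'}\le(1-\epsilon)^{-2}D_x$. Also $x'_\nu=0$ for all $\nu\ge\nu_1$, for some $\nu_1$. Constants below may depend on $\epsilon$ and $\mu_0$.

Let $T$ be given by (\ref{eq:est}) with $\hat w_j(k)$ replaced by $\hat w_j(k)-\hat t_j(k)x'_{m-1-k_j}$. For large $m$, it is unbiased by Lemma~\ref{lem:unb}. It is symmetric in $A$ and $B$, so assume $b\le a$. Because $x'_0=1$, we can write $T=\bar n-Y_1-Y_2$, where
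\[
Y_j=\frac1m\sum_i\hat t_j(K^{-i})\,x'_{m-1-K_j^{-i}}\big(\hat b_j-\hat u\,\ind{J_i\ne j}\big),
\]
and $\hat t_1(0,m-1,0)=t$ as in the definition of $\bar n$. Since $\mu\ge m/r$ is bounded away from zero, Lemma~\ref{lem:bar} and (\ref{eq:omega}) give $\Var\bar n\lesssim V$.

The term $Y_2$ vanishes unless $K_0\ge1$ and $K_2\ge m-\nu_1$. This event has probability at most $p_0m^{\nu_1}p_2^{m-\nu_1}\lesssim p_0s/m$, since $p_2\le\min(s,1/2)$. Hence $\E Y_2^2\lesssim u^2p_0s/m\lesssim V$, by (\ref{eq:omega}).

The term $Y_1$ vanishes unless $N\le\nu_1$, which has probability $O(1/\mu)$. Recall that $u/m=b/\mu\lesssim b$. Condition on the set $\{i:J_i\ne1\}$. Then each $\hat t_1(K^{-i})$ has mean $t$ and variance at most $t(1-t)$, and it is independent of $\hat b_1$ and $\hat u$. So replacing $\hat t_1$ by $t$ changes $Y_1$ by a variable of second moment $O(b^2t(1-t)/\mu)=O(V)$. Replacing next $\hat b_1$ and $\hat u$ by $b$ and $u$ costs a second moment of $O(n^2/m)=O(V)$. What remains is
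\[
n\Big(x'_N-\frac N\mu x'_{N-1}\Big)+O(n/m).
\]
The bracket is bounded and is supported on $N\le\nu_1$. For each fixed $\nu$, the difference between $\Pr(N=\nu)$ and $e^{-\mu}\mu^\nu/\nu!$ tends to $0$ uniformly in $s$. Thus the bracket has second moment at most $(1-\epsilon)^{-2}/(e^{\mu_0}-1)+o(1)$. Using $n^2\le mV$, we obtain
\[
\sqrt{\Var T}\le\Big(O(1)+\sqrt m\,\Big[\frac{(1-\epsilon)^{-2}}{e^{\mu_0}-1}+o(1)\Big]^{1/2}\Big)\sqrt V ,
\]
uniformly over the given pairs. Let $m\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:tau}
The bounds (\ref{eq:chi}) hold for every state $S$ with $\tau_S>0$.
\end{lemma}
\begin{proof}
Since $\ell/U$ is a standard Gamma variable of shape $\ell\ge4$, we have $\E U^k=1+O(1/\ell)$ for $k\le3$. For $S=[d]$, the second bound is $\E U^2\lesssim1$. The first follows from
\[
\E[(1+U)^3(1/U-1)^2]\le4\,\E(1/U-1)^2+4\,\E[U-2U^2+U^3]\lesssim1/\ell .
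\]

For $S\ne[d]$, the variable $U$ is independent of $\hat\tau_S$, so its factors can be dropped. The number $\nu$ of visits to $S$ in block 1 is binomial with $\ell$ trials and mean $\kappa=\ell u_S\tau_S$. Given $\nu\ge2$, the variable $Z=\ell u_S\hat\tau_S$ is standard Gamma of shape $\nu$. Otherwise $Z=0$. We have
\[
\ell u_S\chi_S=\frac{(Z-\kappa)^2}{\kappa}+\ind{\nu\ge2}\frac{(Z-\kappa)^2}{Z}.
\]
The first term has mean at most $2+\kappa\Pr(\nu=1)\lesssim1$. Given $\nu\ge2$, the second term has mean
\[
1+\frac{(\nu-1-\kappa)^2}{\nu-1}\lesssim1+\frac{(\nu+1-\kappa)^2}{\nu+1}.
\]
By (\ref{eq:bin}), the last fraction has mean $1-\kappa+\kappa^2\E\frac1{\nu+1}\le1$. This proves the first bound. Finally,
\[
\E[\tau_S/\hat\tau_S;\ \nu\ge2]=\kappa\,\E[1/(\nu-1);\ \nu\ge2]\le3 .\qedhere
\]
\end{proof}

\end{document}
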